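\documentclass[10pt,reqno,a4paper]{amsart}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{enumitem}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\allowdisplaybreaks
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\M}{\mathcal M}
\newcommand{\Po}{\mathcal P}
\newcommand{\F}{\mathcal F}
\newcommand{\Ly}{\mathcal L}
\newcommand{\Real}{\operatorname{Re}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ny}[1]{|#1|_Y}
\newcommand{\nv}[1]{\|#1\|_V}
\newcommand{\nd}[1]{\|#1\|_{V'}}
\newcommand{\nx}[1]{\|#1\|_{\X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

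\title[Convergence to equilibrium with infinite memory]{Sharp Moment Conditions for Convergence to Equilibrium in Damped Beams and Viscoelastic Solids with Infinite Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which memory kernels force the bounded trajectories of a semilinear second-order system with analytic potential to converge to a single equilibrium. Two classes are treated in the Dafermos history space. The first has coercive instantaneous damping and contains a boundary-memory Euler--Bernoulli beam with positive distributed and boundary damping. The second consists of viscoelastic equations, possibly damped by memory alone. The memory density $m$ is nonincreasing and integrable, and in the second class it decreases at a positive rate on some interval. Convergence holds for all admissible potentials and all finite-energy prehistories if and only if $\int_0^\infty s^2m(s)\,ds<\infty$. For bounded prehistories the condition is $\int_0^\infty s\,m(s)\,ds<\infty$. If the first moment is finite and the second is not, a generic trajectory near a compact connected Morse--Bott manifold of minimizers accumulates at every point of it, provided that the memory acts on all tangent directions. History truncation then misses the long-time behavior. If the second moment is finite, truncation converges uniformly on $[0,\infty)$ along every trajectory that tends to a local minimizer. For the relaxation kernel $b(1+t)^{-p}$, the two conditions read $p>2$ and $p>1$.
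\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}

In the history space of Dafermos \cite{Dafermos}, an equation with fading memory and a potential force becomes a dynamical system with nonincreasing energy. When the equilibria are not isolated, the decrease of the energy does not select a limit. Bounded solutions of damped wave equations without memory may fail to converge if the nonlinearity is merely smooth \cite{JendoubiPolacik}. They converge if it is analytic \cite{HarauxJendoubi}, by the gradient inequality of \L ojasiewicz and Simon \cite{Lojasiewicz,Simon}. Memory adds a reservoir of energy in the remote past. This energy is released slowly and exerts a small force, which no restoring force opposes along a continuum of equilibria. We determine exactly when this effect can prevent convergence.

The \L ojasiewicz--Simon method was applied to a phase-field model with memory by Aizicovici and Feireisl \cite{AizicoviciFeireisl}, and to evolutionary integral equations by Chill and Fa\v sangov\'a \cite{ChillFasangova}. Vergara and Zacher \cite{VergaraZacher} and Zacher \cite{Zacher} constructed Lyapunov functions for singular kernels. These works give sufficient conditions, which typically entail exponential decay of the kernel. Huang and Tak\'a\v c \cite{HuangTakac} and Chill and Jendoubi \cite{ChillJendoubi} allowed external forces with $\int_t^\infty\|g\|^2=O(t^{-1-\delta})$ in equations without memory. For linear systems, the effect of the prehistory on decay rates is studied in \cite{BomissoTransfer}. We know of no earlier necessary and sufficient condition on the kernel for convergence in the history space.

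Our starting point is the work of Bomisso \cite{Bomisso} on a linear Euler--Bernoulli beam with boundary memory, relaxation kernel $\kappa(t)=b(1+t)^{-p}$ and density $m=-\kappa'$. There the history is cut at length $S$, and the truncated semigroups are shown to converge on compact time intervals. Finite-delay approximation was studied before by Conti, Marchini and Pata \cite{ContiMarchiniPata}. Theorem~A.1 of \cite{Bomisso} shows that the static map from a history source to the displacement has norm proportional to $\Theta(S)^{1/2}$, where
\begin{equation}\label{eq:Theta}
 \Theta(S)=\int_0^S\frac{[\kappa(s)-\kappa(S)]^2}{m(s)}\,ds,
\end{equation}
and that $\Theta$ is bounded precisely when $p>2$. This exponent does not affect the order of the linear time scale found in \cite{Bomisso}. We show that it governs the nonlinear dynamics.

We consider semilinear systems with an analytic potential and a nonincreasing integrable density $m$. We assume either coercive instantaneous damping, or viscoelastic memory with a density that decreases at a positive rate on some interval. No differential inequality is imposed on the tail of $m$. Theorem~\ref{thm:main} states that
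\[
 \begin{gathered}\text{every bounded trajectory converges,}\\ \text{for every admissible potential}\end{gathered}
 \quad\Longleftrightarrow\quad
 \sup_S\Theta(S)<\infty
 \quad\Longleftrightarrow\quad
 \int_0^\infty s^2m(s)\,ds<\infty.
\]
For bounded prehistories the first moment replaces the second. Between the two thresholds, nonconvergence is typical near compact connected Morse--Bott manifolds of minimizers on whose tangent directions the memory acts. A generic trajectory then has the whole manifold as its limit set (Theorem~\ref{thm:limit-sets}). In the same range, the viscoelastic equation has nonconvergent bounded trajectories for every admissible potential with a nonisolated local minimizer (Corollary~\ref{cor:each-potential}). Among densities with finite first moment, the second moment also decides whether history truncation near minimizers is valid uniformly in time (Theorem~\ref{thm:truncation}).

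To prove convergence, we cut the history at a length comparable to the current time and treat the remainder as a force. This gives a recursion over dyadic time intervals that loses nothing at the thresholds. One multiplier is taken from \cite{HarauxJendoubi}, and the passage from $L^2$ to $L^1$ by dyadic summation appears in \cite{FeireislSimondon,HuangTakac}. To prove nonconvergence, we show that remote histories of arbitrarily small energy move the limit along the flow of a controllable system on the manifold of minimizers. This reduction is analogous to that of Katzenberger \cite{Katzenberger} for small noise. Section~\ref{sec:model} describes the systems, and Section~\ref{sec:convergence} contains the main results. Appendix~\ref{app:valleys} treats degenerate sets of minimizers, and Appendix~\ref{app:first-moment} treats densities with infinite first moment.

\section{Semilinear systems with memory}
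\label{sec:model}

\subsection{The equations and the history space}

The density $m:(0,\infty)\to[0,\infty)$ is nonzero, nonincreasing, right-continuous and integrable. It may be unbounded at zero, discontinuous or compactly supported. We set
\[
 \kappa(t)=\int_t^\infty m(s)\,ds\quad\text{and}\quad
 \mu_j=\int_0^\infty s^jm(s)\,ds,\quad\text{so that}\quad \mu_1=\int_0^\infty\kappa(t)\,dt.
\]
The measure $\nu=-dm$ satisfies $m(s)=\nu((s,\infty))$.

Let $V\subset H\subset V'$ and $Y$ be real separable Hilbert spaces, the embedding of $V$ in $H$ being dense and compact. We write $|\cdot|$ and $(\cdot,\cdot)$ for the norm and inner product of $H$, and $A:V\to V'$ for the Riesz map. Let $D\in\mathcal L(V,V')$ and $0\ne B\in\mathcal L(V,Y)$. A potential
\[
 \Po(w)=\tfrac12\nv w^2+\F(w)
\]
is \emph{admissible} if $\F$ is real analytic on $V$, its derivative $f=\F'$ belongs to $C^1(V,H)$, and $f'$ is bounded on bounded sets. All potentials below are admissible. We study
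\begin{equation}\label{eq:system}
 \begin{cases}
 w'=v,\qquad v'+Dv+\Po'(w)+B^*Jz=0,\\
 z_t+z_s=Bv,\qquad z(t,0)=0,
 \end{cases}
 \quad\text{with}\quad Jz=\int_0^\infty m(s)z(s)\,ds.
\end{equation}
The state $U=(w,v,z)$ belongs to $\X=V\times H\times\M$, where $\M=L^2_m(\R_+;Y)$, and its energy is
\[
 E(U)=\Po(w)+\tfrac12|v|^2+\tfrac12\|z\|_\M^2.
\]
We identify $\phi\in V$ with $(\phi,0,0)$ and call it an \emph{equilibrium} if $\Po'(\phi)=0$. Boundedness, convergence and $\omega$-limit sets refer to the norm of $\X$. The component $z_0$ of the initial state is the \emph{prehistory}.

Throughout the paper, one of the following conditions holds.
\begin{enumerate}[label=\textup{(D\arabic*)}]
\item\label{D1} \emph{Instantaneous damping.} For all $v\in V$, $|v|^2+\ny{Bv}^2+\nd{Dv}^2\le C\ip{Dv}{v}$.
\item\label{D2} \emph{Viscoelastic damping.} $Y=V$, $B=I$, $Dv=\zeta v$ with $\zeta\ge0$, and $\nu\ge c\,ds$ on some interval $(s_0,s_1)$, with $c>0$.
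\end{enumerate}
Under \ref{D2} we shrink the interval so that $m(s_1)>0$. Under \ref{D1} we set $s_1=1$.

The first example is the beam of \cite{Bomisso} with an added potential force and with values in $\R^n$:
\begin{equation}\label{eq:beam}
 \begin{cases}
 w_{tt}+w_{xxxx}+\zeta w_t+\nabla F(w)=0,&0<x<L,\\
 w=w_x=0,&x=0,\\
 w_{xx}+\delta^{(1)}w_t+\delta^{(2)}w_{tx}+\delta^{(3)}w_x=0,&x=L,\\
 w_{xxx}=\gamma\Bigl(w_t+\displaystyle\int_0^\infty m(s)[w(t)-w(t-s)]\,ds\Bigr),&x=L.
 \end{cases}
\end{equation}
Here $F:\R^n\to\R$ is real analytic and
\begin{equation}\label{eq:structural}
 \zeta>0,\qquad\gamma>0,\qquad\delta^{(3)}\ge0\quad\text{and}\quad4\gamma\delta^{(2)}>(\delta^{(1)})^2.
\end{equation}
We take $H=L^2(0,L;\R^n)$ and let $V$ be the clamped subspace of $H^2(0,L;\R^n)$, with squared norm $\int_0^L|w_{xx}|^2\,dx+\delta^{(3)}|w_x(L)|^2$. Then \ref{D1} holds for $Bw=\sqrt\gamma\,w(L)$ and
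\[
 \ip{Dv}{\psi}=\zeta(v,\psi)+\gamma v(L)\cdot\psi(L)+\bigl(\delta^{(1)}v(L)+\delta^{(2)}v_x(L)\bigr)\cdot\psi_x(L).
\]
The second example is
\[
 w_{tt}-\Delta w-\int_0^\infty m(s)\Delta[w(t)-w(t-s)]\,ds+\nabla F(w)=0
\]
in a bounded domain of $\R^3$, with Dirichlet conditions and a polynomial $F$ of degree at most four. It satisfies \ref{D2} with $\zeta=0$, for instance whenever $m$ is of class $C^1$.

\subsection{Well-posedness and dissipation}

For $S>s_1$, the \emph{truncated system} is \eqref{eq:system} with density $m\mathbf 1_{(0,S)}$. Its initial history is the restriction of $z_0$. We extend its histories by zero and regard its solution $U_S$ as a function with values in $\X$. The next proof follows \cite[Theorems~2.4 and~3.2]{Bomisso}.

\begin{proposition}[Well-posedness]\label{prop:wellposed}
Every $U_0\in\X$ determines a unique maximal mild solution $U$, which is global if it is bounded. Uniformly on compact subintervals of its existence interval, $U$ depends continuously on $U_0$, is a limit of classical solutions, and is the limit of $U_S$ as $S\to\infty$. Classical solutions satisfy
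\begin{equation}\label{eq:energy}
 E(U)'=-\ip{Dv}{v}-\frac12\int_{(0,\infty)}\ny z^2\,d\nu.
\end{equation}
\end{proposition}

\begin{proof}
Let $\mathbb A(w,v,z)=(v,-Aw-Dv-B^*Jz,Bv-z_s)$ on the set where this expression lies in $\X$ and $z(0)=0$. For such $z$ and any $c\in Y$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
 2\int_0^\infty m\,(z_s,z)_Y\,ds=\int_{(0,\infty)}\ny z^2\,d\nu
 \quad\text{and}\quad
 2\int_S^\infty m\,(z_s,z-c)_Y\,ds\le\int_{(S,\infty)}\ny{z-c}^2\,d\nu.
\end{equation}
Thus $\mathbb A$ is dissipative. To solve $(I-\mathbb A)U=(w_*,v_*,z_*)$, put $\widetilde z(s)=\int_0^se^{\sigma-s}z_*(\sigma)\,d\sigma$, which lies in $\M$ because $m$ is nonincreasing. Then $w=v+w_*$, $z=(1-e^{-s})Bv+\widetilde z$ and
\[
 \Bigl(I+A+D+\int_0^\infty m(s)(1-e^{-s})\,ds\;B^*B\Bigr)v=v_*-Aw_*-B^*J\widetilde z.
\]
This problem is coercive on $V$, so $\mathbb A$ generates a contraction semigroup. Under truncation, the scalar coefficient and the right-hand side converge as $S\to\infty$, with uniform coercivity. Hence the resolvents converge strongly. By the Trotter--Kato theorem the semigroups converge strongly, uniformly on compact time intervals. The map $U\mapsto(0,-f(w),0)$ is $C^1$ and Lipschitz on bounded sets. The assertions now follow from \cite[Section~6.1]{Pazy}, Duhamel's formula and Gronwall's lemma.
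\end{proof}

With $y=Bw$, every mild solution satisfies
\begin{equation}\label{eq:representation}
 z(t,s)=y(t)-y\bigl((t-s)_+\bigr)+\mathbf 1_{\{s>t\}}z_0(s-t).
\end{equation}
We introduce three auxiliary functions in order to treat both kinds of damping together. Under \ref{D1}, set
\[
 q=0,\qquad r=Bv\quad\text{and}\quad d^2=|v|^2+\ny{Bv}^2+\nd{Dv}^2.
\]
The energy estimate for the difference of two classical solutions shows that $Bv$ and $Dv$ extend to mild solutions, by continuity in $L^2_{\mathrm{loc}}$ in time. Under \ref{D2}, fix $\eta\in C_c^\infty(s_0,s_1)$ with integral one and set
\[
 q=\int_{s_0}^{s_1}\eta z\,ds,\qquad r=-\int_{s_0}^{s_1}\eta'z\,ds\quad\text{and}\quad
 d^2=\zeta|v|^2+\int_{s_0}^{s_1}\ny z^2\,ds.
\]
In both cases
\begin{equation}\label{eq:qr}
 (y-q)'=r,\qquad \ny q+\ny r+\nd{Dv}\le Cd\quad\text{and}\quad \ny q^2\le C\int_0^{s_1}m\ny z^2\,ds.
\end{equation}
In particular,
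\begin{equation}\label{eq:recent}
 z(t,s)=q(t)-q(t-s)+\int_{t-s}^tr(\sigma)\,d\sigma,\quad\text{for }s\le t.
\end{equation}
For classical solutions we also have
\begin{equation}\label{eq:d-control}
 \ip{Dv}{v}+\frac12\int_{(0,s_1]}\ny z^2\,d\nu\ge c\,d^2.
\end{equation}
Hence $E(U)'\le-c\,d^2$ in distributions for all mild solutions. The quantity whose integrability we seek is
\[
 \ell=\bigl(d^2+|v|^2+\nd{\Po'(w)}^2\bigr)^{1/2}.
\]

\subsection{Gradient inequalities and static transfer}

Since $H$ embeds compactly in $V'$, the operator $\Po''(\phi)=A+f'(\phi):V\to V'$ is Fredholm of index zero. For analytic functionals with this property, the \L ojasiewicz--Simon theorem \cite{Chill,FeehanMaridakis} states that every equilibrium $\phi$ has a neighborhood in $V$ on which
\begin{equation}\label{eq:LS}
 |\Po(w)-\Po(\phi)|\le C_0\nd{\Po'(w)}^{1/(1-\theta)},
\end{equation}
for some $C_0>0$ and $\theta\in(0,1/2)$. In particular, nearby equilibria have the same energy as $\phi$.

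\begin{lemma}[Elementary properties of the potential]\label{lem:potential}
The following statements hold.
\begin{enumerate}
\item A bounded sequence with $\Po'(w_k)\to0$ in $V'$ has a subsequence that converges in $V$. So does a minimizing sequence of $\Po$ on a weakly compact set, and its limit is a minimizer on that set.
\item If $\phi$ is an equilibrium and $\nv\phi,\nv w\le R$, then
\begin{equation}\label{eq:distance}
 \tfrac12\nx{U-\phi}^2\le E(U)-\Po(\phi)+C_R|w-\phi|.
\end{equation}
\item Near a local minimizer $\phi$, after enlarging $C_0$,
\begin{equation}\label{eq:upper-gradient}
 \nd{\Po'(w)}^2\le C_0\bigl(\Po(w)-\Po(\phi)\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim follows from $w=A^{-1}\Po'(w)-A^{-1}f(w)$. On balls of $V$, the functional $\F$ is Lipschitz for the norm of $H$, hence weakly continuous. Along a weakly convergent minimizing sequence the norms in $V$ therefore converge to the norm of the limit. This completes (a). Statement (b) follows from the identity
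\[
 \tfrac12\nv{w-\phi}^2=\Po(w)-\Po(\phi)-\F(w)+\F(\phi)+(f(\phi),w-\phi).
\]
For (c), let $K$ be a Lipschitz constant of $\Po'$ near $\phi$. Then
\[
 \Po(\phi)\le\Po\bigl(w-K^{-1}A^{-1}\Po'(w)\bigr)\le\Po(w)-\frac1{2K}\nd{\Po'(w)}^2.\qedhere
\]
\end{proof}

We call a prehistory \emph{summable} if $\int_0^\infty\kappa\ny{z_0}\,ds<\infty$. The force exerted by $z_0$ is bounded by the nonincreasing function
\begin{equation}\label{eq:G}
 G(t)=\int_0^\infty m(t+s)\ny{z_0(s)}\,ds,\quad\text{and}\quad\int_0^\infty G(t)\,dt=\int_0^\infty\kappa\ny{z_0}\,ds.
\end{equation}
In \eqref{eq:Theta}, the integrand is understood to vanish where $m=0$.

\begin{lemma}[Static transfer and the second moment]\label{lem:Theta}
For every $S>0$,
\[
 \frac14\int_0^Ss^2m\,ds\le\Theta(S)\le4\int_0^Ss^2m\,ds.
\]
If $\mu_2<\infty$, every $z_0\in\M$ is summable. If $\mu_2=\infty$, there is a function $h$ with
\begin{equation}\label{eq:envelope}
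 h\ge0,\qquad\int_0^\infty mh^2\,ds<\infty\quad\text{and}\quad\int_0^\infty\kappa h\,ds=\infty.
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from $\int_0^Ss^2m\,ds=2\int_0^Ss[\kappa(s)-\kappa(S)]\,ds$ and Cauchy--Schwarz. The upper bound follows from $\kappa(s)-\kappa(S)\le m(s)^{1/2}\int_s^Sm^{1/2}$ and Hardy's inequality. By monotone convergence, $\sup_S\Theta(S)$ is the squared norm of $\kappa/m$ in $L^2_m$. The last two claims follow from the Cauchy--Schwarz inequality and its converse.
\end{proof}

\section{Convergence, drift and history truncation}
\label{sec:convergence}

\subsection{A finite-history Lyapunov functional}

The energy stored in the remote history can decay arbitrarily slowly, so we remove almost all of it from $E$. Assume $\mu_1<\infty$ and set
\[
 g_S(t)=\int_S^\infty m(s)z(t,s)\,ds\quad\text{and}\quad
 k(s)=m(s)+\int_s^\infty(1+\sigma)m(\sigma)\,d\sigma.
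\]
Since $m$ is nonincreasing and $\mu_0+\mu_1<\infty$,
\begin{equation}\label{eq:small}
 S^2m(S)\to0,\qquad\kappa(S)\to0\quad\text{and}\quad\frac1S\int_0^Sk\,ds\to0,\quad\text{as }S\to\infty.
\end{equation}

\begin{lemma}[Lyapunov functional at history length $S$]\label{lem:lyapunov}
Assume $\mu_1<\infty$ and let $R,C_0>0$. There are $c,C,S_0>0$ with the following property. For every $S\ge S_0$ and every solution with $\nx U\le R$, there is a continuous function $\Ly$ of $t\ge S$ such that
\begin{gather}
 \Ly'\le-c\,\ell^2+C\ny{g_S}^2\quad\text{in distributions},\label{eq:L1}\\
 |\Ly-\Po(w)|\le C\Bigl(\ell^2+\int_0^Sk(s)\ell(t-s)^2\,ds+\ny{g_S}^2+S^{-2}\Bigr)\quad\text{almost everywhere},\label{eq:L2}\\
 \Ly\ge\Po(w)-C_0^{-1}\nd{\Po'(w)}^2-C\ny{g_S}^2\quad\text{everywhere}.\label{eq:L3}
\end{gather}
The same constants and the same function $k$ serve for all truncated systems.
\end{lemma}

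\begin{proof}
By Proposition~\ref{prop:wellposed}, it suffices to treat classical solutions bounded by $R+1$.

\emph{Removal of the remote energy.} Set
\[
 W=E(U)-\frac{1-S^{-2}}2\int_S^\infty m\ny{z-q}^2\,ds.
\]
By \eqref{eq:qr}, $(z-q)_t=-z_s+r$. Thus \eqref{eq:energy} and \eqref{eq:fubini} give
\[
 W'\le-\ip{Dv}{v}-\frac12\int_{(0,\infty)}\ny z^2\,d\nu
 +\frac{1-S^{-2}}2\int_{(S,\infty)}\ny{z-q}^2\,d\nu+\bigl(\ny{g_S}+\kappa(S)\ny q\bigr)\ny r.
\]
We use $(1-S^{-2})\ny{z-q}^2\le\ny z^2+S^2\ny q^2$, together with \eqref{eq:qr}, \eqref{eq:d-control} and \eqref{eq:small}. For large $S$ we obtain
\begin{equation}\label{eq:W}
 W'\le-c\,d^2+\tfrac12S^2m(S)\ny q^2+\bigl(\ny{g_S}+\kappa(S)\ny q\bigr)\ny r\le-\frac c2d^2+C\ny{g_S}^2.
\end{equation}

\emph{Mechanical multipliers.} Following \cite{HarauxJendoubi}, let $\Psi_1=(v,A^{-1}\Po'(w))$. The symmetry of $\F''$ gives $(v,A^{-1}f'(w)v)=(f'(w)A^{-1}v,v)\le C|v|^2$. Hence
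\[
 \Psi_1'\le-\tfrac34\nd{\Po'(w)}^2+C_1|v|^2+C\bigl(d^2+\ny{Jz}^2\bigr).
\]
Under \ref{D1} we have $|v|\le d$, and we set $\Psi=\Psi_1$. Under \ref{D2} we have $q'=v-r$, so that
\[
 -(v,q)'\le-\tfrac12|v|^2+Cd\bigl(d+\nd{\Po'(w)}+\ny{Jz}\bigr),
\]
and we set $\Psi=\Psi_1-(2C_1+1)(v,q)$. In both cases
\begin{equation}\label{eq:Psi}
 \Psi'\le-\tfrac12\ell^2+C\bigl(d^2+\ny{Jz}^2\bigr)\quad\text{and}\quad
 |\Psi|\le C|v|\bigl(\nd{\Po'(w)}+\ny q\bigr).
\end{equation}

\emph{The recent history.} For $t\ge S$, formula \eqref{eq:recent} gives
\[
 \ny{Jz}\le\ny{g_S}+Cd+C\int_0^S(m+\kappa)(s)\,d(t-s)\,ds.
\]
The function
\[
 \Upsilon(t)=\int_0^S\Bigl(\int_s^S(m+\kappa)\,d\sigma\Bigr)d(t-s)^2\,ds
\]
satisfies $\Upsilon'\le(\mu_0+\mu_1)d^2-\int_0^S(m+\kappa)(s)\,d(t-s)^2\,ds$. By Cauchy--Schwarz, there is therefore $C_2>0$ such that
\[
 (\Psi+C_2\Upsilon)'\le-\tfrac12\ell^2+C\bigl(d^2+\ny{g_S}^2\bigr).
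\]
With \eqref{eq:W}, this proves \eqref{eq:L1} for $\Ly=W+\varepsilon(\Psi+C_2\Upsilon)$ and any sufficiently small $\varepsilon>0$.

\emph{Size of the functional.} Expanding the square yields
\[
 W=\Po(w)+\frac12|v|^2+\frac12\int_0^Sm\ny z^2\,ds+(g_S,q)_Y-\frac{\kappa(S)}2\ny q^2+\frac1{2S^2}\int_S^\infty m\ny{z-q}^2\,ds.
\]
By \eqref{eq:recent}, $\ny{z(t,s)}^2\le C\bigl(d(t)^2+d(t-s)^2+s\int_{t-s}^td^2\bigr)$ for $s\le t$. Consequently
\[
 \int_0^Sm\ny z^2\,ds+\Upsilon\le Cd^2+C\int_0^Sk(s)\,d(t-s)^2\,ds,
\]
which gives \eqref{eq:L2}. Next, \eqref{eq:Psi} implies
$\varepsilon|\Psi|\le\frac12|v|^2+C\varepsilon^2(\nd{\Po'(w)}^2+\ny q^2)$.
For small $\varepsilon$ and large $S$, Young's inequality and the last inequality in \eqref{eq:qr} absorb the terms containing $q$, at the cost of $C\ny{g_S}^2$. This gives \eqref{eq:L3}.

The argument used only upper bounds on $m$ and its restriction to $(0,s_1]$. It is therefore uniform under truncation.
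\end{proof}

\subsection{Finite length and convergence}

We now apply Lemma~\ref{lem:lyapunov} at times comparable to $S$. The finite horizon in the next statement will be an exit time from a neighborhood of a minimizer.

\begin{proposition}[Length estimate]\label{prop:length}
Assume $\mu_1<\infty$. Let $1\le t_0<T^*\le\infty$, $e\in\R$ and $\theta\in(0,1/2)$. Let $U$ be a solution with summable prehistory and $\nx U\le R$ on $[0,T^*)$, such that
\begin{equation}\label{eq:LS-trajectory}
 |\Po(w)-e|\le C_0\,\ell^{1/(1-\theta)}\quad\text{almost everywhere on }(t_0,T^*).
\end{equation}
If $T^*<\infty$, assume also that $\nd{\Po'(w)}^2\le C_0(\Po(w)-e)$ at $t=T^*$. Then, for $1\le T<T^*$,
\begin{equation}\label{eq:length}
 \int_T^{T^*}\ell\,dt\le C\int_0^\infty\min\Bigl\{1,\frac tT\Bigr\}\bigl(\kappa(t)+G(t)+(1+t)^{-1-\theta}\bigr)\,dt.
\end{equation}
The constant depends only on the system and on $R,C_0,\theta,t_0$. The same estimate holds for all truncated systems, with the same $C$ and with $\kappa$ and $G$ computed from the untruncated density.
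\end{proposition}

\begin{proof}
Extend $\ell$ by zero beyond $T^*$ and set
\[
 a_n=\Bigl(2^n\int_{2^n}^{2^{n+1}}\ell^2\,dt\Bigr)^{1/2}\ge\int_{2^n}^{2^{n+1}}\ell\,dt,\quad\text{for }n\ge0.
\]
Since $\int_0^{T^*}d^2\,dt\le C$ and $\ell^2\le d^2+C$, we have $a_n\le C2^n$.

\emph{Dyadic recursion.} Let $S=2^n\ge\max\{S_0,t_0\}$ and $\Sigma=\int_S^{16S}\ell^2\,dt$. By \eqref{eq:representation},
\[
 \ny{g_S(t)}\le\bar g_S:=C\kappa(S)+G(S),\quad\text{for }S\le t<T^*.
\]
Choose a smooth function $\chi$ with values in $[0,1]$, supported in $(2S,16S)$, equal to one on $[4S,8S]$ and satisfying $|\chi'|\le1/S$. Multiply \eqref{eq:L1} by $\chi$ and integrate by parts up to $T^*$, with $\Ly-e$ in place of $\Ly$. If a boundary term $-\chi(T^*)(\Ly(T^*)-e)$ occurs, it is at most $C\bar g_S^2$ by \eqref{eq:L3}. Hence \eqref{eq:L2} and \eqref{eq:LS-trajectory} give
\[
 \int_{4S}^{8S}\ell^2\,dt\le\frac CS\int_{2S}^{16S}\ell^{1/(1-\theta)}\,dt
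 +\frac CS\Bigl(1+\int_0^Sk\,ds\Bigr)\Sigma+CS\bar g_S^2+CS^{-2}.
\]
By the inequalities of H\"older and Young, the first term on the right is at most
\[
 C(\Sigma/S)^{1/(2-2\theta)}\le\varepsilon\Sigma+C_\varepsilon S^{-1/(1-2\theta)}\le\varepsilon\Sigma+C_\varepsilon S^{-1-2\theta},
\]
for any $\varepsilon>0$. By \eqref{eq:small}, the second term is at most $\varepsilon\Sigma$ for large $S$. We fix $\varepsilon$ small, multiply by $4S$ and take square roots. This gives $n_0$ such that
\begin{equation}\label{eq:recursion}
 a_{n+2}\le\frac1{32}\sum_{i=0}^3a_{n+i}+C\beta_n\quad\text{for }n\ge n_0,\quad\text{with}\quad
 \beta_n=2^n\bigl(\kappa(2^n)+G(2^n)\bigr)+2^{-\theta n}.
\end{equation}

\emph{Summation.} For an integer $N$, let $\omega_n=\min\{2^n/T,1,4^{N-n}\}$. Then $\sum\omega_na_n<\infty$, and $\omega_{n+2}\le4\omega_{n+i}$ for $0\le i\le3$. Multiply \eqref{eq:recursion} by $\omega_{n+2}$ and sum. The terms $\omega_na_n$ with $n<n_0+2$ contribute at most $C/T$, so
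\[
 \sum_{n\ge0}\omega_na_n\le\frac CT+\frac12\sum_{n\ge0}\omega_na_n+C\sum_{n\ge0}\omega_n\beta_n.
\]
Absorbing the middle term and letting $N\to\infty$, we find
\[
 \int_T^{T^*}\ell\,dt\le2\sum_{n\ge0}\min\{1,2^n/T\}a_n\le\frac CT+C\sum_{n\ge0}\min\{1,2^n/T\}\beta_n.
\]
Since $\kappa$ and $G$ are nonincreasing, this implies \eqref{eq:length}.
\end{proof}

\begin{theorem}[Convergence for summable prehistories]\label{thm:convergence}
Assume $\mu_1<\infty$. Every bounded trajectory with summable prehistory converges in $\X$ to an equilibrium, and $\int_0^\infty|v|\,dt<\infty$.
\end{theorem}

\begin{proof}
Let $\nx U\le R$ and $e=\lim_{t\to\infty}E(U(t))$. Then $d\in L^2(\R_+)$. For fixed $\sigma$ and $t>\sigma$, formulas \eqref{eq:representation} and \eqref{eq:recent} give
\[
 \|z(t)\|_\M^2\le Cd(t)^2+C\kappa(\sigma)+C\int_0^\sigma m(s)\ny{q(t-s)}^2\,ds
 +C\sigma\int_{t-\sigma}^td^2+2\int_0^\infty m(t+s)\ny{z_0}^2\,ds.
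\]
The three integrals tend to zero as $t\to\infty$. For the first one, we use that $q$ is bounded and square integrable. Since $\sigma$ is arbitrary, $\|z(t)\|_\M^2\le Cd(t)^2+o(1)$, and therefore
\begin{equation}\label{eq:level}
 |\Po(w(t))-e|\le C\ell(t)^2+o(1).
\end{equation}

By Lemma~\ref{lem:potential}(a), the equilibria with $\nv\phi\le R$ and $\Po(\phi)=e$ form a compact set, at this stage possibly empty. Inequality \eqref{eq:LS} holds with common constants on a neighborhood of this set. By the same lemma and \eqref{eq:level}, there are $t_0$ and $\varepsilon>0$ such that $w(t)$ lies in this neighborhood whenever $t>t_0$ and $\ell(t)\le\varepsilon$. When $\ell(t)>\varepsilon$, inequality \eqref{eq:LS-trajectory} holds with a larger constant because $\Po(w)$ is bounded. Proposition~\ref{prop:length} thus applies with $T^*=\infty$, and \eqref{eq:G} gives $\ell\in L^1(\R_+)$.

It follows that $w(t)$ converges in $H$ to some $\phi$, and that $\ell(t_k)\to0$ for some $t_k\to\infty$. By Lemma~\ref{lem:potential}(a) and \eqref{eq:level}, $\phi$ is an equilibrium with $\Po(\phi)=e$. Finally, \eqref{eq:distance} gives $U(t)\to\phi$ in $\X$.
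\end{proof}

\subsection{Drift along manifolds of minimizers}

A \emph{valley} is a connected embedded $C^2$ submanifold $\Gamma\subset V$, of finite positive dimension, such that for every $\phi\in\Gamma$:
\begin{enumerate}[label=\textup{(V\arabic*)}]
\item\label{V1} $\Po\ge\Po(\phi)$ near $\phi$, with equality exactly on $\Gamma$;
\item\label{V2} $\ip{\Po'(w)}{\psi}=o(\nd{\Po'(w)})$ as $w\to\phi$, for every $\psi\in T_\phi\Gamma$.
\end{enumerate}
We say that the memory \emph{acts on} $\Gamma$ if $B$ is injective on every tangent space. This is automatic under \ref{D2}.

Condition \ref{V2} is Thom's regularity condition. A connected manifold of local minimizers of positive dimension is a valley if it is Morse--Bott, that is, if $\ker\Po''(\phi)=T_\phi\Gamma$ at each point. Indeed, write $w$ near $\phi$ as a point of $\Gamma$ plus a vector $u$ orthogonal to $T_\phi\Gamma$. Then $\Po'(w)=\Po''(\phi)u+o(\nv u)$. The first term annihilates $T_\phi\Gamma$ and has norm comparable to $\nv u$, which gives both conditions.

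When $\mu_1<\infty$, the slow motion along a valley is read from a balance law. Set
\[
 Q=D+\mu_1B^*B\quad\text{and}\quad
 \Lambda(t)=\int_0^\infty\kappa(s)\bigl[y(t)-y((t-s)_+)\bigr]\,ds.
\]
The derivative of $\mu_1y-\Lambda=\int_{-\infty}^t\kappa(t-s)y(s_+)\,ds$ is $\int_0^\infty m(s)[y(t)-y((t-s)_+)]\,ds$. By \eqref{eq:representation}, every mild solution therefore satisfies, in $V'$,
\begin{equation}\label{eq:balance}
 (v+Qw-B^*\Lambda)'+\Po'(w)=-B^*g,\quad\text{with}\quad g(t)=\int_0^\infty m(t+s)z_0(s)\,ds.
\end{equation}
The total impulse $\int_0^\infty g\,dt=\int_0^\infty\kappa z_0\,ds$ is the static transfer functional of \cite{Bomisso} at $S=\infty$. If $\mu_2=\infty$, a fixed impulse can be delivered with arbitrarily little energy.

\begin{lemma}[Displacement of the limit by a remote history]\label{lem:steering}
Assume $\mu_1<\infty=\mu_2$, and let $h$ satisfy \eqref{eq:envelope}. Let $\Gamma$ be a valley on which the memory acts, let $\phi_*\in\Gamma$ and let $\rho>0$. There is $\rho'>0$ with the following property. Let $\phi_0,\phi_1\in\Gamma$ lie within distance $\rho'$ of $\phi_*$, and let $U$ be a trajectory with summable prehistory that converges to $\phi_0$. Then there are global trajectories $U_j$ with summable prehistories such that:
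\begin{enumerate}
\item $U_j(0)$ and $U(0)$ differ only in their histories, and $\ny{z_{0,j}-z_0}\le\varepsilon_jh$ with $\varepsilon_j\to0$;
\item $\sup_{t\ge0}\nx{U_j(t)-U(t)}\le\rho$;
\item each $U_j$ converges to a point of $\Gamma$, and these points tend to $\phi_1$ as $j\to\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{The reduced system.} Let $e=\Po(\phi_*)$. Give $N=T_{\phi_*}\Gamma$ the inner product of $H$, and let $\Pi$ be the $H$-orthogonal projection onto $N$. Near $\phi_*$, the restriction $\Pi|_\Gamma$ has a $C^2$ inverse $\Phi$, defined on an open set $O\subset N$. Let $\mathcal B$ be the closed ball of radius $\rho$ about $\phi_*$ in $V$. After decreasing $\rho$, we may assume that \eqref{eq:LS} and \eqref{eq:upper-gradient} hold on $\mathcal B$, that $\Pi\mathcal B\subset O$, and that
\[
 \{w\in\mathcal B:\Po(w)=e\}=\Gamma\cap\mathcal B\subset\Phi(O).
\]
For $x\in O$, define $M(x):N\to N$ and $X(x):Y\to N$ by
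\[
 (M(x)a,\widetilde a)=\ip{Q\Phi'(x)a}{\Phi'(x)\widetilde a}\quad\text{and}\quad
 X(x)=M(x)^{-1}(B\Phi'(x))^*.
\]
Since $B\Phi'(x)$ is injective, $M(x)$ is invertible and $X(x)$ is onto. For $\xi\in Y$, consider
\[
 \frac{dx}{d\tau}=X(x)\xi,\quad\text{with}\quad x(0)=\Pi\phi_0.
\]
At $\xi=0$ and $\phi_0=\phi_*$, the derivative of $x(1)$ with respect to $\xi$ is the surjection $X(\Pi\phi_*)$. If $\rho'$ is small, the implicit function theorem therefore gives $\xi$ such that
\[
 x(1)=\Pi\phi_1\quad\text{and}\quad\nv{\Phi(x(\tau))-\phi_*}\le\rho/4,\quad\text{for }0\le\tau\le1.
\]

\emph{The perturbation.} Since $\mu_2=\infty$, the density is positive everywhere and $h$ is locally integrable. For large $j$, set
\[
 h_j=\frac{h\mathbf 1_{(0,j)}}{\int_0^j\kappa h\,ds},\qquad
 G_j(t)=\int_0^\infty m(t+s)h_j(s)\,ds\quad\text{and}\quad\tau_j(t)=\int_0^tG_j.
\]
Then $h_j\to0$ in $L^2_m$, $\tau_j(\infty)=1$, and $\tau_j(T)\to0$ for fixed $T$. Let $U_j$ start from $U(0)-(0,0,h_j\xi)$. Property (a) holds, and $U_j\to U$ uniformly on compact time intervals.

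Choose $t_0\ge1$ with $\nv{w(t)-\phi_*}\le\rho/2$ for $t\ge t_0$. Let $T_j^*\le\infty$ be the first time after $t_0$ at which $w_j$ reaches $\partial\mathcal B$. By the energy inequality, $U_j$ exists and is bounded on $[0,T_j^*)$, uniformly for large $j$. Moreover $T_j^*\to\infty$. Since $\int_0^\infty\kappa h_j\,ds=1$, Proposition~\ref{prop:length} gives
\begin{equation}\label{eq:uniform-length}
 \int_1^{T_j^*}\ell_j\,dt\le C,
\end{equation}
with $C$ independent of $j$.

\emph{Small terms.} In the rest of the proof, $o(1)$ denotes a quantity that tends to zero uniformly in $t\in[T,T_j^*)$, when we take the upper limit as $j\to\infty$ and then let $T\to\infty$. We have $0\le E(U_j(t))-e\le E(U_j(T))-e=o(1)$. Hence $|v_j|$, $\|z_j\|_\M$ and $\Po(w_j)-e$ are $o(1)$. For $\sigma\le T$,
\[
 \ny{\Lambda_j(t)}\le C_\sigma\|z_j(t)\|_\M+C\int_\sigma^\infty\kappa\,ds,
\]
so $\Lambda_j=o(1)$ as well. Set $x_j=\Pi w_j$, so that $|x_j'|\le\ell_j$. For fixed $a\in N$, set
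\[
 Z(x)=\Phi'(x)\bigl(M(x)^{-1}\bigr)^*a\in T_{\Phi(x)}\Gamma.
\]
By Lemma~\ref{lem:potential}(a), every sequence in $\mathcal B$ along which $\Po\to e$ has a subsequence converging in $V$ to a point of $\Gamma\cap\mathcal B$. Arguing along subsequences and using \ref{V2}, we obtain
\begin{equation}\label{eq:normal}
 \nv{w_j-\Phi(x_j)}=o(1)\quad\text{and}\quad|\ip{\Po'(w_j)}{Z(x_j)}|\le o(1)\,\ell_j.
\end{equation}
In particular, $\mathcal R_j=v_j+Q(w_j-\Phi(x_j))-B^*\Lambda_j$ is $o(1)$ in $V'$.

\emph{Passage to the limit.} With $g$ computed from the unperturbed prehistory, \eqref{eq:balance} reads
\[
 Q\Phi'(x_j)x_j'-G_jB^*\xi=-\mathcal R_j'-\Po'(w_j)-B^*g.
\]
Pairing the left side with $Z(x_j)$ gives $(x_j'-G_jX(x_j)\xi,a)$. The integral over $(T,t)$ of the pairing with the right side is
\[
 -\bigl[\ip{\mathcal R_j}{Z(x_j)}\bigr]_T^t+\int_T^t\ip{\mathcal R_j}{Z'(x_j)x_j'}-\int_T^t\ip{\Po'(w_j)+B^*g}{Z(x_j)}.
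\]
This is $o(1)$ by \eqref{eq:uniform-length}, \eqref{eq:normal} and the integrability of $g$. Since $N$ is finite-dimensional,
\[
 x_j(t)=x(\tau_j(T))+\int_T^tG_jX(x_j)\xi+o(1).
\]
The function $x(\tau_j(t))$ satisfies this equation without error. The map $X$ is Lipschitz on the compact convex set $\Pi\mathcal B$, and $\int_0^\infty G_j=1$. Gronwall's lemma and \eqref{eq:normal} therefore give
\[
 \nx{U_j(t)-\Phi(x(\tau_j(t)))}=o(1).
\]
For large $j$ it follows that $T_j^*=\infty$ and that (b) holds. By Theorem~\ref{thm:convergence}, $U_j$ converges to an equilibrium in $\mathcal B$, which lies on $\Gamma$ by \eqref{eq:LS}. Since $\Phi(x(1))=\phi_1$, the last display gives (c).
\end{proof}

\begin{theorem}[Limit sets when only the first moment is finite]\label{thm:limit-sets}
Assume $\mu_1<\infty=\mu_2$, and let $\Gamma$ be a valley on which the memory acts.
\begin{enumerate}
\item Every nonempty compact connected set $K\subset\Gamma$ is the $\omega$-limit set of a bounded trajectory. Given $h$ as in \eqref{eq:envelope}, its prehistory can be chosen with $\ny{z_0}\le h$.
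\item If $\Gamma$ is compact, there is an open set $\mathcal U\subset\X$ of data with bounded trajectories, containing all data attracted by $\Gamma$, such that
\[
 \{U_0\in\mathcal U:\omega(U_0)=\Gamma\}
\]
contains a dense $G_\delta$ subset of $\mathcal U$. The same holds in each slice of $\mathcal U$ with fixed initial displacement and velocity.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Prescribed limit sets.} By compactness of $K$, for each $\rho>0$ there is $\delta(\rho)>0$ such that Lemma~\ref{lem:steering} applies to all $\phi_0\in\Gamma$ and $\phi_1\in K$ with $\nv{\phi_0-\phi_1}<\delta(\rho)$. Since $K$ is connected, it contains finite chains with steps smaller than $\delta(1/n)$ that start at any given point and are $1/n$-dense in $K$. Concatenating them gives points $\psi_i\in K$ and numbers $\rho_i\to0$ with $\nv{\psi_{i+1}-\psi_i}<\delta(\rho_i)$, such that $K$ is the set of cluster points of $(\psi_i)$.

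Start with $U^0\equiv\psi_0$. Suppose that $U^i$ has summable prehistory and converges to $\phi^i\in\Gamma$, with
\[
 \nv{\phi^i-\psi_i}\le2^{-i}\quad\text{and}\quad\nv{\phi^i-\psi_{i+1}}<\delta(\rho_i).
\]
Choose $t_i\ge t_{i-1}+1$, with $t_{-1}=0$, such that $\nx{U^i(t)-\phi^i}\le2^{-i}$ for $t\ge t_i$. Lemma~\ref{lem:steering}, with $j$ large, gives a trajectory $U^{i+1}$ satisfying the induction hypothesis and
\[
 \ny{z_0^{i+1}-z_0^i}\le2^{-i-1}h,\qquad
 \sup_{[0,t_i]}\nx{U^{i+1}-U^i}\le2^{-i}\quad\text{and}\quad
 \sup_{[0,\infty)}\nx{U^{i+1}-U^i}\le\rho_i.
\]
The trajectories $U^i$ converge locally uniformly to a mild solution $U$ with $\ny{z_0}\le h$. Comparing $U$ successively with $U^{i+1}$, $U^i$ and $\phi^i$, we get
\[
 \nx{U(t)-\psi_i}\le\rho_i+3\cdot2^{-i},\quad\text{for }t_i\le t\le t_{i+1}.
\]
Hence $U$ is bounded and its $\omega$-limit set is $K$.

\emph{Generic limit sets.} Let $e$ be the value of $\Po$ on $\Gamma$. By \ref{V1} and \eqref{eq:LS}, there is $\rho>0$ such that points with $0<\dist(w,\Gamma)\le\rho$ satisfy $\Po(w)>e$ and are not equilibria. The set $\{\dist(w,\Gamma)\le\rho\}$ is weakly compact. By Lemma~\ref{lem:potential}(a), the infimum $e_1$ of $\Po$ on $\{\dist(w,\Gamma)=\rho\}$ exceeds $e$. Thus
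\[
 \mathcal T=\{U\in\X:\dist(w,\Gamma)<\rho,\ E(U)<e_1\}
\]
is open, bounded and positively invariant. Let $\mathcal U$ be the open set of data whose trajectories enter $\mathcal T$.

For $\phi\in\Gamma$ and $n\ge1$, the set
\[
 \mathcal O_{\phi,n}=\{U_0\in\mathcal U:\nx{U(t)-\phi}<1/n\text{ for some }t>n\}
\]
is open. It is also dense in $\mathcal U$. Indeed, compactly supported prehistories are dense and summable, and the corresponding trajectories converge to points of $\Gamma$ by Theorem~\ref{thm:convergence}. Finitely many applications of Lemma~\ref{lem:steering} along a chain in $\Gamma$ move the limit within distance $1/n$ of $\phi$, by an arbitrarily small change of the prehistory. By Baire's theorem, the intersection of these sets over $n$ and over a countable dense set of points $\phi$ is a dense $G_\delta$. For data in this intersection, $\Gamma\subset\omega(U_0)$ and $E(U(t))\to e$. The latter property gives $\omega(U_0)\subset\Gamma$. Only histories were perturbed, so the argument applies in each slice.
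\end{proof}

\subsection{The sharp moment conditions}

We call an admissible potential \emph{neutral} if it is quadratic and nonnegative, and its null space is spanned by an eigenvector $\psi$ of $A$ with $B\psi\ne0$. The line $\R\psi$ is then a valley on which the memory acts. Neutral potentials always exist. Since $B\ne0$, there is such an eigenvector with $\nv\psi=1$, and we may take $\F(w)=-\frac12(w,\psi)_V^2$.

\begin{theorem}[Necessary and sufficient conditions for convergence]\label{thm:main}
Assume \ref{D1} or \ref{D2}.
\begin{enumerate}
\item Every bounded trajectory converges to an equilibrium, for every admissible potential, if and only if $\mu_2<\infty$. This is equivalent to $\sup_S\Theta(S)<\infty$.
\item Every bounded trajectory with $z_0\in L^\infty(\R_+;Y)$ converges to an equilibrium, for every admissible potential, if and only if $\mu_1<\infty$.
\item Let $\mu_1<\infty$ and $0\le h\in L^2_m(\R_+)$. Every bounded trajectory with $\ny{z_0}\le h$ converges to an equilibrium, for every admissible potential, if and only if $\int_0^\infty\kappa h\,ds<\infty$.
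\end{enumerate}
In each case, if the condition fails, every neutral potential provides a counterexample.
\end{theorem}

\begin{proof}
Each condition implies that $\mu_1<\infty$ and that the prehistories concerned are summable. For (a) this is Lemma~\ref{lem:Theta}. Theorem~\ref{thm:convergence} gives sufficiency. For necessity, take a neutral potential. Theorem~\ref{thm:limit-sets}(a), with $K$ a segment of $\R\psi$, proves necessity in (c), and in (a) when $\mu_1<\infty$. When $\mu_1=\infty$, Proposition~\ref{prop:first-moment} gives a counterexample for both (a) and (b).
\end{proof}

For viscoelastic damping, the criterion applies to each individual potential with nonisolated minimizers. No nondegeneracy assumption is needed.

\begin{corollary}[The criterion for a fixed potential]\label{cor:each-potential}
Assume that $\mu_1<\infty$ and that $B$ is injective, as under \ref{D2}. Suppose that $\Po$ has a local minimizer that is not isolated among the equilibria. Then all bounded trajectories converge if and only if $\mu_2<\infty$.
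\end{corollary}

\begin{proof}
By Proposition~\ref{prop:valleys}, $\Po$ has a valley. Apply Theorems~\ref{thm:limit-sets}(a) and~\ref{thm:main}(a).
\end{proof}

\subsection{History truncation on the whole time axis}

A truncated density has finite moments, so bounded trajectories of the truncated systems always converge. The next theorem shows when they describe the long-time behavior of the full system.

\begin{theorem}[Uniform-in-time validity of history truncation]\label{thm:truncation}
Assume $\mu_1<\infty$.
\begin{enumerate}
\item Let $U$ converge to a local minimizer of $\Po$, not necessarily isolated. If its prehistory is summable, in particular if $\mu_2<\infty$, then $U_S$ is global for large $S$ and
\[
 \lim_{S\to\infty}\sup_{t\ge0}\nx{U_S(t)-U(t)}=0.
\]
\item Let $\mu_2=\infty$, and let $\Gamma$ be a compact valley on which the memory acts. For each of the generic data of Theorem~\ref{thm:limit-sets}\textup{(b)} and all sufficiently large $S$,
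\[
 \limsup_{t\to\infty}\nv{w_S(t)-w(t)}\ge\tfrac12\operatorname{diam}\Gamma.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
For (a), let $\phi$ be the limit, and let $\mathcal B$ be a closed ball about $\phi$ on which \eqref{eq:LS} and \eqref{eq:upper-gradient} hold. Choose $t_0\ge1$ after which $w$ stays in the concentric ball of half the radius. Let $T_S^*$ be the first time after $t_0$ at which $w_S$ reaches $\partial\mathcal B$. By Proposition~\ref{prop:wellposed} and the energy inequality, $T_S^*\to\infty$ and $U_S$ is bounded on $[0,T_S^*)$, uniformly for large $S$. For $T\le t<T_S^*$, inequality \eqref{eq:distance} gives
\[
 \tfrac12\nx{U_S(t)-\phi}^2\le E(U_S(T))-\Po(\phi)+C|w_S(T)-\phi|+C\int_T^{T_S^*}\ell_S.
\]
By \eqref{eq:length} and dominated convergence, the last term tends to zero as $T\to\infty$, uniformly for large $S$. The remaining terms tend to zero as $S\to\infty$ and then $T\to\infty$. Hence $T_S^*=\infty$ for large $S$, and both $U_S$ and $U$ are uniformly close to $\phi$ on $[T,\infty)$. Convergence on $[0,T]$ completes the proof.

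For (b), $U$ enters the open set $\mathcal T$, and so does $U_S$ for large $S$. This set is also positively invariant for the truncated system. Thus $U_S$ is bounded and converges to a single point, whereas $U$ accumulates at every point of $\Gamma$.
\end{proof}

\subsection{The beam with polynomial relaxation}

\begin{corollary}[The critical exponent $p=2$]\label{cor:beam}
Consider \eqref{eq:beam} under \eqref{eq:structural}, with $\delta^{(3)}=0$ and $\kappa(t)=b(1+t)^{-p}$, where $b,p>0$. Let $\lambda_1$ be the first eigenvalue of the scalar clamped-free beam.
\begin{enumerate}
\item Let $n=1$. All bounded trajectories converge for every analytic $F$ if and only if $p>2$. Those with bounded prehistory converge for every analytic $F$ if and only if $p>1$.
\item Let $n=2$ and $F(w)=\frac14|w|^4-\frac\beta2|w|^2$, with $\beta>\lambda_1$ close to $\lambda_1$. The global minimizers form a circle $\Gamma$ of buckled states. If $p>2$, every trajectory converges. If $1<p\le2$, a generic trajectory starting near $\Gamma$ has the whole circle as its $\omega$-limit set.
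\end{enumerate}
\end{corollary}

\begin{proof}
Here $\mu_j<\infty$ if and only if $p>j$. The eigenvalue $\lambda_1$ is simple and its eigenfunction does not vanish at $L$. Thus $F(w)=-\lambda_1w^2/2$ gives a neutral potential, and (a) follows from Theorem~\ref{thm:main}.

In (b), $F$ is bounded below, so all trajectories are bounded. Let $\lambda_2$ be the second scalar eigenvalue, let $\lambda_1<\beta<\lambda_2$, and let $\varphi\ne0$ minimize the scalar potential. The scalar operator $A_\varphi=A+\varphi^2-\beta$ annihilates $\varphi$, and its second eigenvalue is at least $\lambda_2-\beta>0$. It is therefore nonnegative with kernel $\R\varphi$. Letting it act on each component, we have
\[
 \Po(w)=\frac12\ip{A_\varphi w}{w}+\frac14\int_0^L\bigl(|w(x)|^2-\varphi(x)^2\bigr)^2\,dx-\frac14\int_0^L\varphi^4\,dx.
\]
The global minimizers are thus the functions $\varphi\,\mathbf e$, with $\mathbf e$ a unit vector of $\R^2$. This gives \ref{V1}. Rotation invariance gives $\ip{\Po'(w)}{w^\perp}=0$, where $w^\perp$ is $w$ rotated by $\pi/2$, and \ref{V2} follows. Since $\nv\varphi^2\le\beta\|\varphi\|_{L^2}^2$, the normalized function $\varphi$ approaches the first eigenspace in $V$ as $\beta\downarrow\lambda_1$. Hence $\varphi(L)\ne0$ for $\beta$ close to $\lambda_1$, and the memory acts on $\Gamma$. Theorems~\ref{thm:main}(a) and~\ref{thm:limit-sets}(b) conclude.
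\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Under either damping assumption, convergence for analytic potentials extends to the whole history space exactly when the density has a finite second moment. This is also the condition for boundedness of the static transfer \eqref{eq:Theta}. Bounded prehistories require only the first moment. Between the two conditions, generic prehistories near a compact valley on which the memory acts make the trajectory accumulate at every point of that valley. No finite history reproduces this behavior.

Two cases are left open. Our proof for the boundary-memory beam needs $\zeta>0$, and it does not cover purely boundary damping. When the first moment is infinite, we construct nonconvergent trajectories for neutral potentials, but we do not describe generic limit sets.

\appendix
\section{Valleys in a degenerate set of minimizers}
\label{app:valleys}

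We use the existence of Thom stratifications \cite{Loi} in the following form. Let $P$ be real analytic near the closure of a ball $O\subset\R^k$. Then $O$ has a finite $C^2$ stratification by connected manifolds, compatible with $P^{-1}(0)$, such that for each stratum $\Sigma\subset P^{-1}(0)$,
\begin{equation}\label{eq:thom}
 \nabla P(x)\cdot a=o(|\nabla P(x)|)\quad\text{as }x\to x_0,\quad\text{for all }x_0\in\Sigma\text{ and }a\in T_{x_0}\Sigma.
\end{equation}
Thom's condition gives \eqref{eq:thom} for $x$ in the open strata, and it extends to all $x$ by density.

\begin{proposition}[Existence of valleys]\label{prop:valleys}
If a local minimizer $\phi_*$ of an admissible potential is not isolated among the equilibria, then every neighborhood of $\phi_*$ contains a valley.
\end{proposition}

\begin{proof}
Let $N=\ker\Po''(\phi_*)$, and let $N^\perp$ be its orthogonal complement in $V$. Since $\Po''(\phi_*)$ is nonnegative and Fredholm, $N$ is finite-dimensional and $\Po''$ is coercive on $N^\perp$ near $\phi_*$. The implicit function theorem gives an analytic map $\sigma$, from a neighborhood of zero in $N$ to $N^\perp$, with the following property. Near $\phi_*$, the functional $\Po'(w)$ vanishes on $N^\perp$ exactly when $w=\Xi(x):=\phi_*+x+\sigma(x)$. On a small ball $O\subset N$, set $P=\Po\circ\Xi-\Po(\phi_*)\ge0$. By \eqref{eq:LS}, $\Xi$ maps the zeros of $P$ onto the equilibria near $\phi_*$. Thus $P^{-1}(0)$ is infinite. A stratum $\Sigma$ of maximal dimension in $P^{-1}(0)$ has positive dimension and is relatively open in $P^{-1}(0)$. Hence $\Gamma=\Xi(\Sigma)$ satisfies \ref{V1}.

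Let $w=\Xi(x)+u$, with $u\in N^\perp$, tend to $\phi=\Xi(x_0)\in\Gamma$. Then
\[
 \Po'(w)=\Po'(\Xi(x))+\Po''(\phi)u+o(\nv u).
\]
Testing with $u$ gives $\nv u\le C\nd{\Po'(w)}$. It follows that $|\nabla P(x)|=\nd{\Po'(\Xi(x))}\le C\nd{\Po'(w)}$. A vector $\psi=\Xi'(x_0)a$ of $T_\phi\Gamma$ satisfies $\Po''(\phi)\psi=0$, because $\Po'$ vanishes on $\Gamma$. Therefore
\[
 \ip{\Po'(w)}{\psi}=\nabla P(x)\cdot a+o(\nv u),
\]
and \eqref{eq:thom} gives \ref{V2}.
\end{proof}

\section{Densities with infinite first moment}
\label{app:first-moment}

We use a theorem of Shea and Wainger \cite{SheaWainger}. Let $a\not\equiv0$ be nonnegative, nonincreasing, convex and locally integrable on $[0,\infty)$, with Laplace transform $\widehat a$. If $1+\widehat a(\lambda)\ne0$ for $\Real\lambda\ge0$ and $\lambda\ne0$, the equation $x+a*x=g$ has an integrable resolvent kernel. The same holds for $x'+a*x=g$ if $\lambda+\widehat a(\lambda)\ne0$ on that set. In both cases, bounded right-hand sides give bounded solutions.

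\begin{proposition}[Nonconvergence with bounded prehistory]\label{prop:first-moment}
If $\mu_1=\infty$ and $\Po$ is neutral, there is a bounded nonconvergent trajectory with $z_0\in L^\infty(\R_+;Y)$.
\end{proposition}

\begin{proof}
Normalize the null vector by $\ny{B\psi}=1$, and write $A\psi=\lambda_\psi\psi$. Let $0\le h\le1$, and let $U$ start from $(0,0,-hB\psi)$. The energy controls $v$, $z$ and the distance from $w$ to $\R\psi$. With $\alpha=(Bw,B\psi)_Y$, the function $w-\alpha\psi$ is therefore bounded in $V$. Testing \eqref{eq:system} with $\psi$ and integrating in time, we obtain
\begin{equation}\label{eq:scalar}
 (v,\psi)+\ip{Dw}{\psi}+\kappa*\alpha=\mathcal I,\quad\text{with}\quad
 \mathcal I(t)=\int_0^\infty[\kappa(s)-\kappa(t+s)]h(s)\,ds.
\end{equation}

\emph{Boundedness.} Let $c=\ip{D\psi}{\psi}$. Put $c_0=c$ if $c>0$ and $c_0=1$ otherwise. The solution of $c_0\alpha_0+\kappa*\alpha_0=\mathcal I$ satisfies
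\[
 c_0\alpha_0'+\mu_0\alpha_0=m*\alpha_0+\mathcal I',\quad\text{with}\quad\alpha_0(0)=0\quad\text{and}\quad0\le\mathcal I'\le\kappa.
\]
Since $m*1+\kappa=\mu_0$, Picard iteration gives $0\le\alpha_0\le1$. Hence $\alpha_0'$ is bounded too. Set $x=\alpha-\alpha_0$. If $c>0$, then $cx+\kappa*x$ is bounded by \eqref{eq:scalar}. If $c=0$, then \ref{D2} holds with $\zeta=0$. In this case $(v,\psi)=\alpha'/\lambda_\psi$, so $x'+\lambda_\psi\kappa*x$ is bounded. The convex kernel $\kappa$ satisfies $\Real\widehat\kappa\ge0$ in the right half-plane, and
\[
 \omega^2\Real\widehat\kappa(i\omega)=\int_{(0,\infty)}(1-\cos\omega s)\,d\nu(s),\quad\text{for }\omega\ne0.
\]
This is positive under \ref{D2}. The theorem of Shea and Wainger thus applies in both cases, and $U$ is bounded.

\emph{Choice of the prehistory.} If $U$ converges, so does $\alpha$. Dividing \eqref{eq:scalar} by $\int_0^t\kappa\to\infty$ then shows that $\mathcal I(t)/\int_0^t\kappa$ converges. This ratio is the mean of $h$ for the probability density
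\[
 s\longmapsto\frac{\kappa(s)-\kappa(t+s)}{\int_0^t\kappa},
\]
whose mass on any bounded interval tends to zero as $t\to\infty$. We can therefore choose $t_i\to\infty$ and disjoint bounded intervals $I_i$ that carry mass at least $3/4$ at time $t_i$. Let $h$ be the characteristic function of the union of the $I_i$ with $i$ even. The mean is at least $3/4$ for even $i$ and at most $1/4$ for odd $i$. Hence $U$ does not converge.
\end{proof}

\end{document}
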